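# OPTIMAL VALUE FUNCTIONS OF COUNTABLE STATE MARKOVIAN DECISION PROCESSES UNDER THE DOEBLIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $V_\rho^*(i)$ be the optimal discounted reward, at interest rate $\rho$ and from state $i$, of a Markovian decision process with countably many states, finitely many actions in each state and bounded rewards. Kadota [6] extended the Laurent series of Miller and Veinott [9] to this setting under Condition (D), that every stationary policy satisfies the Doeblin condition. Under a uniform version, Condition (UD), he also showed that $\rho V_\rho^*$ is Lipschitz near $\rho=0$. The series concerns one policy at a time, while the optimal policy may change infinitely often with $\rho$. We ask which functions of $\rho$ can occur as $\rho V_\rho^*(i)$, and we answer this on every bounded interval $(0,L]$.

Such a function $\phi$ is bounded, and is Lipschitz on each $[\rho,L]$. For any $\phi$ with these two properties, let $\kappa(\rho)$ be the least $c\ge0$ for which $\phi(t)+ct^2/2$ is convex on $[\rho,L]$. We prove that $\phi$ occurs

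- in some process if and only if $\rho^2\kappa(\rho)$ is bounded;
- under (D) if and only if $\int_0^L\rho\,\kappa(\rho)\,d\rho<\infty$;
- under (UD) if and only if $\kappa$ is bounded and $\phi$ is Lipschitz on $(0,L]$.

Section 2 fixes the notation. Section 3 proves necessity. Its main result is that $\rho V^*_\rho$ has bounded variation under (D) alone. For $N$ states and arbitrary action sets, the same argument bounds the variation of each component by $2N+1$ times the range of the rewards. Section 4 constructs a process with a prescribed value. It also shows that the second condition characterizes the values of finite state processes with arbitrary action sets. Section 5 gives examples.

The closest earlier result is that of Lehrer, Solan and Solan [7]. For finite state and action sets, they identified the value functions as the finite maxima of certain rational functions. Feinberg and He [3] study differential properties in the same finite setting. For finitely many states and arbitrary action sets, $\rho V_\rho^*$ is known to converge as $\rho\to0$; see Renault [10]. Bounded variation is a stronger property. It is the key hypothesis in the theorem of Mertens and Neyman [8], and it weakens the Lipschitz hypothesis of Hordijk [4] used in [6]. To our knowledge the variation bound is new even for finitely many states and compact action sets. With two players and compact action sets, even convergence can fail (Vigeral [12]). We borrow from [7] the use of sums, delays and maxima of processes, and from [12] and Sorin and Vigeral [11] the idea of prescribing the values and solving for the transitions.

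## 2. Preliminaries.

A *countable model* consists of a countable state space $S$, finite action sets $A_i$, transition probabilities $p(j\mid i,a)$ and bounded rewards $r(i,a)$. Put $\Lambda=\sup r-\inf r$. A stationary policy $f\in F=\prod_iA_i$ has reward vector $r(f)$ and transition matrix $P(f)$. Vectors carry the supremum norm and matrices the induced operator norm.

For $\rho>0$ let $\beta=(1+\rho)^{-1}$ and
$$V_\rho(f)=\sum_{n\ge0}\beta^{n+1}P(f)^nr(f).$$
Let $V^*_\rho$ be the supremum of the corresponding rewards over all policies. We write $v^f(\rho)=\rho V_\rho(f)$ and $v(\rho)=\rho V_\rho^*$, and call each component $v_i$ a *value function* of the model. By Blackwell [1], for each $\rho$ some $f\in F$ satisfies $v^f(\rho)=v(\rho)$, and $v(\rho)$ is the only bounded solution of
$$(1+\rho)v_i=\max_{a\in A_i}\Big\{\rho\, r(i,a)+\sum_jp(j\mid i,a)v_j\Big\},\qquad i\in S.\tag{1}$$

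A *finite state model* has finite $S$, arbitrary nonempty action sets and bounded rewards. Replacing the set of pairs $(r(i,a),p(\cdot\mid i,a))$ at each state by its closure does not alter $v$. We assume this done, and then the facts just quoted hold for these models too.

The following conditions on a countable model are those of [6].

CONDITION (D). For each $f\in F$ there are a finite set $K$, an integer $l\ge 1$ and $c>0$ such that $\sum_{j\in K}P(f)^l_{ij}\ge c$ for all $i$.

Under (D) the Cesàro limit $P(f)^*$ exists. It is a stochastic matrix, and it is a projection commuting with $P(f)$.

CONDITION (UD). Condition (D) holds, and
$$D=\sup_{f,n}\Big\|\sum_{k=0}^n\big(P(f)^k-P(f)^*\big)\Big\|<\infty .$$

Let $X_n$ be the state at time $n$, and let $\tau_K=\min\{n\ge0:X_n\in K\}$. The inequality in the next lemma is a simultaneous recurrence condition of the kind studied in [2] and [5].

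LEMMA 1. *Under (D) there are a nonempty finite set $K$ and a number $m$ such that*
$$E_i^f\tau_K\le m\qquad\text{for all } i\in S,\ f\in F.\tag{2}$$

PROOF. Suppose not. Then for each finite $K$ and $n\ge2$ there are $i,f$ with $\Pr_i^f(\tau_K>n)>1-1/n$, since otherwise $\tau_K$ would have a uniformly geometric tail. We can therefore choose inductively disjoint finite sets $B_n$, states $i_n$ and policies $f_n$ such that
$$\Pr{}_{i_n}^{f_n}(X_0,\dots,X_n\in B_n)>1-1/n .$$
Let $g\in F$ agree with $f_n$ on $B_n$ for every $n$. The same inequalities hold for $g$. Take $K,l,c$ from (D) for $g$. For large $n$ we have $n\ge l$ and $B_n\cap K=\emptyset$, so that $c\le\Pr_{i_n}^g(X_l\in K)<1/n$. This is impossible. ∎

In a finite state model, (2) holds with $K=S$ and $m=0$.

Fix $0<L<\infty$. Call a function $\phi$ on $(0,L]$ *admissible* if it is bounded and is Lipschitz on each $[\rho,L]$. Define $\kappa=\kappa_\phi$ as in Section 1, allowing the value $+\infty$. It is nonincreasing. A function is *semiconvex* on an interval if it becomes convex there after a quadratic is added. Second derivatives of such functions are understood as measures.

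## 3. Variation of $\rho V_\rho^*$.

In this section the model is either a countable model or a finite state model. Let $\Omega$ be the set of $\rho>0$ at which every $v_j$ is differentiable, and put
$$d(\rho)=\sup_{j\in S}\,v_j'(\rho)^+,\qquad\rho\in\Omega .$$

LEMMA 2. *Each $v_i$ takes its values in $[\inf r,\sup r]$ and is locally Lipschitz, so that $\Omega$ has full measure. Let $\rho\in\Omega$.*

(a) $\|v'(\rho)\|\le\Lambda/\rho$.

(b) *For all $\sigma>0$ and $i\in S$,*
$$v_i(\sigma)\ge v_i(\rho)+(\sigma-\rho)\,v_i'(\rho)-\frac{(\sigma-\rho)^2}{\sigma}\,d(\rho).\tag{3}$$

(c) *If (2) holds, then*
$$d(\rho)\le\max_{j\in K}v_j'(\rho)^++m\Lambda,\qquad \|v'(\rho)\|\le\max_{j\in K}|v_j'(\rho)|+m\Lambda .$$

PROOF. Fix $f$ and put $T_\rho=(1+\rho)I-P(f)$. The matrix $R_\rho=\rho T_\rho^{-1}$ is stochastic, and $v^f(\rho)=R_\rho r(f)$. Differentiating $T_\rho v^f(\rho)=\rho r(f)$ shows that $y=(v^f)'(\rho)$ satisfies
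$$T_\rho y=r(f)-v^f(\rho).\tag{4}$$
Hence $\|y\|\le\Lambda/\rho$. Since $v=\sup_fv^f$, the opening assertions follow.

Now let $\rho\in\Omega$, and let $f$ be optimal at $\rho$. Each $v_j-v_j^f$ is nonnegative and vanishes at $\rho$. Thus $y=v'(\rho)$, which gives (a). By (4),
$$T_\sigma\big(v^f(\sigma)-v^f(\rho)\big)=(\sigma-\rho)\big(r(f)-v^f(\rho)\big)=(\sigma-\rho)\big(T_\sigma y-(\sigma-\rho)y\big).$$
Therefore
$$v^f(\sigma)=v(\rho)+(\sigma-\rho)y-\sigma^{-1}(\sigma-\rho)^2R_\sigma y .$$
Every component of $R_\sigma y$ is at most $d(\rho)$, and $v(\sigma)\ge v^f(\sigma)$. This proves (b).

Iterating (4) up to the time $\tau=\tau_K$ gives
$$y_i=E_i^f\Big[\sum_{n<\tau}\beta^{n+1}\big(r(f)-v(\rho)\big)_{X_n}+\beta^\tau y_{X_\tau}\Big],$$
and (c) follows. ∎

The idea of the next proof is seen most easily for finite $S$. By (3), a component which is rising fastest at $\rho$ never falls below its present level at any higher rate. Each component can spend only a bounded amount of ascent in this position.

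THEOREM 1. (a) *In a finite state model with $N$ states, $\int_0^\infty d(\rho)\,d\rho\le N\Lambda$. The total variation of each $v_i$ on $(0,\infty)$ is at most $(2N+1)\Lambda$.*

(b) *In a countable model satisfying (D), with $K$ and $m$ as in Lemma 1,*
$$\int_0^Ld(\rho)\,d\rho\le\Lambda\big\{|K|+(|K|+1)mL\big\}.\tag{5}$$
*Moreover $\int_0^L\|v'(\rho)\|\,d\rho<\infty$, so that $v$ has bounded variation on $(0,L]$ in the supremum norm.*

PROOF. In both cases (2) holds. Put $C=m\Lambda$ and $d_K=\max_{j\in K}(v_j')^+$. For $i\in K$ define
$$u_i(\rho)=v_i(\rho)+C\rho,\qquad \underline u_i(\rho)=\min_{\rho\le\sigma\le L}u_i(\sigma).$$
The function $\underline u_i$ is nondecreasing, lies below $u_i$, and has total increase at most $\Lambda+CL$.

Take $\rho\in\Omega\cap(0,L)$ at which every $\underline u_i$ is differentiable. If $d_K(\rho)=0$, then $d(\rho)\le C$ by Lemma 2(c). Otherwise choose $i\in K$ with $v_i'(\rho)=d_K(\rho)$. For $\sigma>\rho$, (3) and Lemma 2(c) give
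$$v_i(\sigma)-v_i(\rho)\ge(\sigma-\rho)\Big\{d_K(\rho)-\Big(1-\frac\rho\sigma\Big)\big(d_K(\rho)+C\big)\Big\}\ge-C(\sigma-\rho).$$
Thus $\underline u_i(\rho)=u_i(\rho)$. The two functions touch at $\rho$, so
$$\underline u_i'(\rho)=u_i'(\rho)=d_K(\rho)+C\ge d(\rho).$$
We conclude that $d\le C+\sum_{i\in K}\underline u_i'$ almost everywhere on $(0,L)$. Integration gives (5).

On any compact subinterval of $(0,L]$, the negative variation of $v_i$ exceeds its positive variation by at most $\Lambda$. Hence
$$\int_0^L|v_i'|\le2\int_0^Ld+\Lambda .$$
For (a), take $K=S$ and $m=0$, and let $L\to\infty$. For (b), sum over $i\in K$ and apply the second inequality of Lemma 2(c). ∎

LEMMA 3. *Let $\phi$ be the restriction of a value function to $(0,L]$. Then $\phi$ is admissible, and*

(a) $\rho^2\kappa(\rho)\le2\Lambda$;

(b) $\int_0^L\rho\,\kappa(\rho)\,d\rho\le8\int_0^{2L}d(\rho)\,d\rho$;

(c) *under (UD), $\kappa$ is bounded and $\phi$ is Lipschitz on $(0,L]$.*

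PROOF. Admissibility is contained in Lemma 2. Let $\bar d(\rho)$ be the supremum of $d$ on $\Omega\cap[\rho,L]$. By (3), the continuous function $\phi(t)+\bar d(\rho)t^2/\rho$ on $[\rho,L]$ has a supporting line at almost every point. It is therefore convex, and
$$\kappa(\rho)\le2\bar d(\rho)/\rho .$$
Part (a) now follows from Lemma 2(a).

For $t\in\Omega$, apply (3) at $t$ with $\sigma=2t$:
$$t\,v_i'(t)-\tfrac12t\,d(t)\le v_i(2t)-v_i(t)\le\int_t^{2t}d(x)\,dx .$$
Taking the supremum over $i$, we obtain
$$d(t)\le\frac2t\int_t^{2t}d(x)\,dx\le4\int_t^{2t}\frac{d(x)}x\,dx .$$
Hence $\rho\kappa(\rho)\le8\int_\rho^{2L}x^{-1}d(x)\,dx$. Integration in $\rho$ proves (b).

For (c), fix $f$ and put, as in [6],
$$H_\rho=\sum_{n\ge0}\beta^{n+1}\big(P(f)^n-P(f)^*\big)=T_\rho^{-1}\big(I-P(f)^*\big).$$
Summation by parts gives $\|H_\rho\|\le D$. We have $H_\rho'=-H_\rho^2$ and $v^f(\rho)=P(f)^*r(f)+\rho H_\rho r(f)$. The first two derivatives of $v^f$ are thus bounded on $(0,L]$, uniformly in $f$. Taking the supremum over $f$ proves (c). ∎

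## 4. Processes with a prescribed value.

With compact action sets, a convex function can be written as a maximum of its supporting lines in one step. With finite action sets the line must be selected by an infinite sequence of decisions, each of which is discounted. The next lemma compensates exactly for these delays.

For $Z>0$, let $\mathcal C(Z)$ be the set of convex, nondecreasing, Lipschitz functions $h$ on $[0,Z]$ with $h(0)=0$. Write $[h]$ for the Lipschitz constant.

LEMMA 4. *Let $\lambda,h_*,k\in\mathcal C(Z)$. Put $\theta=1+Z[\lambda]$ and $B=\max([h_*],[k])$, and take an integer $q\ge4\theta$. Let $w$ range over the finite words in the letters $a=0,\dots,q-1$, and let $o$ be the empty word. There are functions $k_w\in\mathcal C(Z)$ with $k_o=k$ and $[k_w]\le B$, and numbers*
$$0\le s_{wa}\le2\theta B,\qquad0\le b_{wa}\le Zs_{wa},$$
*such that for all $w$ and $0\le z\le Z$,*
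$$(1+\lambda(z))k_w(z)+h_*(z)=\max_a\big\{s_{wa}z-b_{wa}+\tfrac12k_{wa}(z)\big\}.\tag{6}$$

PROOF. Suppose $k_w$ is given, and let $h$ be the left side of (6). A product of nonnegative, nondecreasing convex functions is again such a function. Thus $h\in\mathcal C(Z)$, and
$$[h]\le(1+2Z[\lambda])[k_w]+[h_*]\le2\theta B .$$
Let $t:[0,[h])\to[0,Z]$ be the nondecreasing generalized inverse of $h'$. Then
$$h(z)=\int_0^{[h]}(z-t(x))^+dx.\tag{7}$$
Put $x_a=a[h]/q$ and
$$s_{wa}=x_a,\qquad b_{wa}=\int_0^{x_a}t(x)\,dx,\qquad k_{wa}(z)=2\int_{x_a}^{x_{a+1}}(z-t(x))^+dx .$$
The bounds on $s_{wa}$ and $b_{wa}$ are clear. Also $k_{wa}\in\mathcal C(Z)$ and $[k_{wa}]\le2[h]/q\le B$.

By (7), each term in the maximum (6) is at most $h(z)$. Equality holds when $[x_a,x_{a+1}]$ contains the length of the interval $\{x:t(x)<z\}$. Induction on the length of $w$ completes the proof. ∎

Call a countable model *simple* if some finite set is entered with probability at least $1/2$ in one step, from every state and under every action. A simple model satisfies (D). A function is a *mixture* on an interval if it equals $\sum_i\alpha_iv_i$ there, for some countable model and some finitely supported probability vector $\alpha$.

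We shall use three operations, all of which preserve simplicity.

1. Replacing $r$ by $cr+c'$, with $c>0$, replaces $v$ by $cv+c'$.
2. By taking the disjoint union of two models and doubling the rewards, we see that a sum of two mixtures is a mixture.
3. Given mixtures $\Phi_1,\Phi_2$, add a state with two actions of reward zero, leading to their initial distributions. By (1), its value is $\beta\max(\Phi_1,\Phi_2)$.

Note also that an absorbing state with reward $y$ has value $y$.

LEMMA 5. *Every Lipschitz semiconvex function $\phi$ on $(0,L]$ is a value function of a simple model satisfying (UD).*

PROOF. First let $k\in\mathcal C(L)$. Apply Lemma 4 with $Z=L$, $\lambda(z)=z$ and $h_*=0$. Choose $b^*>0$ with $2b_{wa}\le b^*$ for all $w,a$. The states are the words and two absorbing states, with rewards $0$ and $-b^*$. At $w$, action $a$ earns $s_{wa}$ and leads

- to $wa$ with probability $1/2$,
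- to the absorbing state of reward $-b^*$ with probability $b_{wa}/b^*$,
- to the absorbing state of reward $0$ otherwise.

By (6), the bounded family $v_w=k_w(\rho)$ solves (1) for $\rho\le L$. Hence $v_o=k$ on $(0,L]$.

In general, $(1+\rho)^2\phi$ is Lipschitz and semiconvex. It can therefore be written as $k+Q$, with $k\in\mathcal C(L)$ and $Q$ a polynomial in $\rho$ of degree at most two. Since $\beta\rho=1-\beta$, the function $\beta^2Q$ is a polynomial in $\beta$ of degree at most two. So there are constants $r_0,r_1,r_2$ with
$$\phi=(1-\beta)r_0+\beta(1-\beta)r_1+\beta^2(r_2+k).$$
Add $r_2$ to all rewards of the model for $k$. Then place a path of two states, with rewards $r_0$ and $r_1$, in front of $o$. The first of these has value $\phi$.

The model is simple. Under any $f$, the probability of not being absorbed by time $n$ is at most $2^{2-n}$. Thus $\|P(f)^n-P(f)^*\|\le2^{3-n}$, and (UD) holds. ∎

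Singular behaviour at $\rho=0$ will be produced by letting the tree of words return to its root. Put
$$\rho_0=\min(L/2,\,2^{-10}),\qquad I_n=(2^{-n-1}\rho_0,\,2^{-n}\rho_0]\quad(n\ge0).$$
A sequence $c_n\ge0$ *controls* a locally Lipschitz function $\phi$ on $(0,\rho_0]$ if
$$\rho|\phi'|\le c(\rho)\ \text{ a.e.},\qquad\rho^2\phi''\ge-c(\rho)\ \text{ as distributions on }(0,\rho_0),$$
where $c(\rho)=c_n$ on $I_n$. If the sequence is summable, then $\phi(0+)$ exists.

LEMMA 6. *Suppose that $\phi$ is controlled by a sequence with $\sum c_n\le1$, and that $\phi(0+)=0$. Then $\phi$ is a mixture on $(0,\rho_0]$ in a simple model whose rewards are bounded by an absolute constant.*

PROOF. We split $\phi$ into a rising and a falling part, and realize each separately. Let $e(x)=\sqrt x/(1+x)$. Then $|xe'|\le e/2$, $e\le1/2$ and $\int_0^\infty e(x)x^{-1}dx=\pi$. Also $e\ge2/5$ on $[1/2,1]$, and $e(x)\ge x/2$ on $(0,1]$. Define
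$$g(\rho)=\frac1{32}\Big\{e(\rho/\rho_0)+\sum_{n\ge0}c_n\,e(2^n\rho/\rho_0)\Big\},\qquad G(\rho)=\int_0^\rho\frac{g(t)}t\,dt .$$
On $(0,\rho_0]$ we have
$$|\rho g'|\le\frac g2,\qquad\max\Big(16\rho,\frac{c(\rho)}{80}\Big)\le g\le\frac1{32},\qquad G<\frac15,\qquad\rho^2G''=\rho g'-g.\tag{8}$$

*The falling part.* Put $z=G-\phi/320$. Then $z(0+)=0$, and (8) gives
$$\tfrac34g\le\rho z'\le\tfrac54g,\qquad\rho^2z''\le-\tfrac14g .$$
Thus $z$ is concave, $z'\ge12$, and $Z=z(\rho_0)\le1/4$. Its inverse $\lambda$ belongs to $\mathcal C(Z)$, with $[\lambda]\le1/12$.

The increasing function $\omega=z/(1-z)$ is also concave, because
$$\rho^2(1-z)^3\omega''=\rho^2\big\{(1-z)z''+2z'^2\big\}\le-\tfrac3{16}g+\tfrac{25}8g^2\le0 .$$
Put
$$h_*(x)=(1-x)\lambda(x)=(1-x)\,\omega^{-1}\Big(\frac x{1-x}\Big),\qquad0\le x\le Z .$$
This is the perspective of the convex function $\omega^{-1}$, restricted to a line, so it is convex. It is nonnegative and vanishes at $0$, and $h_*'\le\lambda'$. Therefore $h_*\in\mathcal C(Z)$ and $[h_*]\le1/12$.

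Apply Lemma 4 with $k=0$. We get $0\le b_{wa}\le s_{wa}\le1/2$. Take as states the words and two absorbing states, with rewards $-1$ and $0$. At $w$, action $a$ earns $-1$ and leads

- to $wa$ with probability $1/2$,
- to $o$ with probability $1/2-s_{wa}$,
- to the absorbing state of reward $-1$ with probability $b_{wa}$,
- to the absorbing state of reward $0$ with probability $s_{wa}-b_{wa}$.

Substitute $v_w=-z+k_w(z)$, with $z=z(\rho)$, into (1). The equation at $w$ becomes
$$(1+\rho)k_w(z)+\rho(1-z)=\max_a\big\{s_{wa}z-b_{wa}+\tfrac12k_{wa}(z)\big\},$$
which is (6). Hence $v_o=\phi/320-G$ on $(0,\rho_0]$.

*The rising part.* Put $\psi=1+G$, and now let $z=\rho/\psi$. By (8),
$$z'=\frac{\psi-g}{\psi^2}\ge\frac12,\qquad\rho\psi^2z''=-g-\rho g'+\frac{2g^2}\psi\le0 .$$
The inverse $\lambda$ of $z$ thus belongs to $\mathcal C(Z)$, where $Z=z(\rho_0)\le\rho_0$, and $[\lambda]\le2$.

Apply Lemma 4 with $k=0$ and $h_*=\lambda$. We get $s_{wa}\le5$ and $b_{wa}\le5\rho_0<1/2$. Take as states the words and one absorbing state of reward $0$. At $w$, action $a$ earns $s_{wa}$ and leads

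- to $wa$ with probability $1/2$,
- to $o$ with probability $1/2-b_{wa}$,
- to the absorbing state with probability $b_{wa}$.

Substitute $v_w=\psi\cdot(1+k_w(z))$ into (1) and divide by $\psi$. We obtain
$$(1+\rho)k_w(z)+\rho=\max_a\big\{s_{wa}z-b_{wa}+\tfrac12k_{wa}(z)\big\},$$
which is again (6). Hence $v_o=1+G$ on $(0,\rho_0]$.

Both models are simple, and their rewards lie in $[-1,5]$. The mean of the two root values is $1/2+\phi/640$. Replacing $r$ by $640r-320$ proves the lemma. ∎

LEMMA 7. *Let $\Phi$ be admissible, semiconvex on each $[\rho,L]$, and a mixture on $(0,\rho_0]$. Then $\beta\Phi$ is a value function on $(0,L]$. If the model for the mixture is simple, the new model can be taken simple.*

PROOF. Let $U$ be the given mixture, regarded on all of $(0,L]$, and put $t=\rho_0/2$. Let $\bar\Phi$ equal $\Phi$ on $[t/2,L]$, and continue it to the left along its right tangent at $t/2$. Define
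$$\Phi_1=U-C\big((\rho-t)^+\big)^2,\qquad\Phi_2=\bar\Phi-C\big((t-\rho)^+\big)^2 .$$
Since $U$, $\bar\Phi$ and $\Phi$ are bounded, both $\Phi_1$ and $\Phi_2$ are at most $\Phi$ when $C$ is large. Also $\Phi_1=\Phi$ on $(0,t]$ and $\Phi_2=\Phi$ on $[t,L]$.

Lemma 5 applies to $\Phi_2$ and to $\Phi_1-U$. Hence $\Phi_1$ and $\Phi_2$ are mixtures on $(0,L]$, and the third operation above yields $\beta\max(\Phi_1,\Phi_2)=\beta\Phi$. ∎

THEOREM 2. *Let $0<L<\infty$. A function $\phi$ on $(0,L]$ is the restriction of a value function*

(a) *of a countable model if and only if it is admissible and $\sup_\rho\rho^2\kappa(\rho)<\infty$;*

(b) *of a countable model satisfying (D) if and only if it is admissible and $\int_0^L\rho\,\kappa(\rho)\,d\rho<\infty$;*

(c) *of a countable model satisfying (UD) if and only if it is Lipschitz and semiconvex on $(0,L]$.*

PROOF. Necessity follows from Lemma 3 and Theorem 1(b). Sufficiency in (c) is Lemma 5.

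In the other two cases put $\Phi=(1+\rho)\phi$. By Lemma 7 it suffices to show that $\Phi$ is a mixture on $(0,\rho_0]$, using a simple model in case (b). We have
$$\phi''\ge-\kappa,\qquad\Phi'=\phi+(1+\rho)\phi',\qquad\Phi''=2\phi'+(1+\rho)\phi'' .$$
Therefore $\Phi$ is controlled by a constant multiple of
$$\gamma_n=2^{-n}+\operatorname*{ess\,sup}_{I_n}\big(\rho|\phi'|+\rho^2\kappa\big).$$

*Case (b).* The function $\Gamma(\rho)=\int_\rho^L(t-\rho)\kappa(t)\,dt$ is admissible, and $\Gamma''=\kappa$. Thus $\Gamma$ and $\phi+\Gamma$ are admissible convex functions. For any such function $U$,
$$|U'|\le|U'(L-)|+U'(L-)-U',$$
and the right side is nonincreasing and integrable. Hence $|\phi'|\le\eta$ for some nonincreasing integrable $\eta$. Since $\eta$ and $\kappa$ are nonincreasing,
$$\gamma_n\le2^{-n}+\text{const}\cdot\int_{I_{n+1}}(\eta+\rho\kappa)\,d\rho .$$
So $\sum\gamma_n<\infty$. Lemma 6, applied to a positive multiple of $\Phi-\Phi(0+)$, finishes this case.

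*Case (a).* Let $\rho\le\rho_0$ be a point of differentiability. Using semiconvexity at the points $\rho\pm\rho/2$ gives
$$\rho|\phi'(\rho)|\le4\sup|\phi|+\rho^2\kappa(\rho/2)/4 .$$
Hence $\{\gamma_n\}$ is bounded. Adding a constant, we may assume $\Phi\ge0$.

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[1/2,1]$ and supported in $(1/4,2)$. On $(0,\rho_0]$ put
$$\zeta_n(\rho)=(1+\rho)^{n+1}\chi(2^n\rho/\rho_0),\qquad\Phi_n=\zeta_n\Phi .$$
On the support of $\zeta_n$ we have $(n+1)\rho\le2\rho_0$. Thus $\zeta_n$, $\rho\zeta_n'$ and $\rho^2\zeta_n''$ are bounded uniformly in $n$. Since $\zeta_n\ge0$, each $\Phi_n$ is controlled by a sequence with at most three nonzero terms, bounded independently of $n$. Also $\Phi_n(0+)=0$. By Lemma 6, the $\Phi_n$ are mixtures in models with a common bound on the rewards.

Take the disjoint union of these models, and add states $i_0,i_1,\dots$ with reward zero. At $i_n$, one action leads to $i_{n+1}$ and the other to the initial distribution for $\Phi_n$. By (1), on $(0,\rho_0]$ the value at $i_0$ is
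$$\sup_n\beta^{n+1}\Phi_n=\sup_n\chi(2^n\rho/\rho_0)\,\Phi=\Phi .$$
This completes the proof. ∎

THEOREM 3. *A function on $(0,L]$ is the restriction of a value function of a finite state model if and only if it satisfies the condition in Theorem 2(b). Sixteen states suffice. Each action set may be taken to be finite or a compact interval, with rewards and transitions continuous in the action.*

PROOF. Necessity follows from Lemma 3 and Theorem 1(a).

For sufficiency, let $h$ be the left side of (6) at $w=o$. By (7),
$$h(z)=\max_{0\le s\le[h]}\{sz-b(s)\},\qquad b(s)=\int_0^st(x)\,dx .$$
In each of the three trees of Lemmas 5 and 6, keep only the word $o$. Give it the action set $[0,[h]]$, with $(s,b(s))$ in place of $(s_{oa},b_{oa})$. Send the probability $1/2$ of moving to a longer word to the absorbing state of reward $0$ in the tree of Lemma 5, and to $o$ in the trees of Lemma 6. The term $\frac12k_{oa}$ then disappears from (6), and the displayed identity verifies (1) with the same value at $o$.

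Lemmas 5 and 6 now use five states each. The proof of Theorem 2(b) uses Lemma 6 once, Lemma 5 twice, and one further state. ∎

## 5. Comments on the characterizations.

The bound in Theorem 1(a) has the correct order in $N$. Take states $1,\dots,N$, with one action each and rewards alternating between $0$ and $1$. From $j<N$, move to $j+1$ with probability $\varepsilon^j$ and stay otherwise. Let $N$ be absorbing. At $\rho=\varepsilon^{j-1/2}$, the value $v_1$ tends to the reward of state $j$ as $\varepsilon\to0$. Its variation is therefore at least $N-1-o(1)$. We have not determined the best constant.

The three classes in Theorem 2 are distinct, as the following examples with $L=1/2$ show.

- The function $\rho^{3/2}$ occurs under (UD). Its negative occurs under (D), but not under (UD).
- For $\alpha\ge0$, the function $|\log\rho|^{-\alpha}\sin(\log\rho)$ has $\rho^2\kappa(\rho)$ of order $|\log\rho|^{-\alpha}$. It is a value function for every such $\alpha$, and it occurs under (D) exactly when $\alpha>1$.
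- The function $|\log\rho|^{-3}\sin(\log^2\rho)$ has bounded variation, and $\rho^2\kappa(\rho)$ is of order $|\log\rho|^{-1}$. It is a value function which does not occur under (D). Thus bounded variation is not the only restriction that (D) imposes.

Theorem 2(c) shows how little of the Laurent expansion passes from the individual policies to the optimal value. For every bounded nondecreasing $\eta$ with $\eta(0+)=0$, there is a model under (UD) in which
$$V_\rho^*(i)=\frac1\rho\int_0^\rho\eta(t)\,dt,\qquad0<\rho\le L .$$
So the remainder after the constant term may tend to zero arbitrarily slowly. If $\eta$ is continuous, strictly increasing and singular, this value is continuously differentiable but is analytic on no interval. No stationary policy is then optimal from $i$ throughout any subinterval of $(0,L]$. All this occurs in the models of Lemma 5, where absorption is uniformly geometric. Those models also satisfy Condition (LD) of [6], so replacing (UD) by that stronger condition does not reduce the class.

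Finally, Theorems 2 and 3 describe the value at one state, on a bounded interval of interest rates. They do not characterize its behaviour as $\rho\to\infty$, nor the vectors $(v_i)_{i\in S}$ that can occur jointly.

## References

[1] BLACKWELL, D. (1965). *Discounted dynamic programming.* Ann. Math. Statist. **36**, 226–235.

[2] FEDERGRUEN, A., HORDIJK, A. and TIJMS, H. C. (1978). *A note on simultaneous recurrence conditions on a set of denumerable stochastic matrices.* J. Appl. Probab. **15**, 842–847.

[3] FEINBERG, E. A. and HE, G. (2026). *Differential properties of objective and value functions for discounted Markov decision processes with finite state and action sets.* arXiv:2610.39326.

[4] HORDIJK, A. (1974). *On the convergence of the average expected return in dynamic programming.* J. Math. Anal. Appl. **46**, 542–544.

[5] HORDIJK, A. (1974). *Dynamic Programming and Markov Potential Theory.* Math. Centre Tracts **51**, Amsterdam.

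[6] KADOTA, Y. (1979). *Countable state Markovian decision processes under the Doeblin conditions.* Bull. Math. Statist. **18** (3/4), 85–94.

[7] LEHRER, E., SOLAN, E. and SOLAN, O. N. (2016). *The value functions of Markov decision processes.* Oper. Res. Lett. **44**, 587–591.

[8] MERTENS, J.-F. and NEYMAN, A. (1981). *Stochastic games.* Internat. J. Game Theory **10**, 53–66.

[9] MILLER, B. L. and VEINOTT, A. F., JR. (1969). *Discrete dynamic programming with a small interest rate.* Ann. Math. Statist. **40**, 366–370.

[10] RENAULT, J. (2011). *Uniform value in dynamic programming.* J. Eur. Math. Soc. **13**, 309–330.

[11] SORIN, S. and VIGERAL, G. (2015). *Reversibility and oscillations in zero-sum discounted stochastic games.* J. Dyn. Games **2**, 103–115.

[12] VIGERAL, G. (2013). *A zero-sum stochastic game with compact action sets and no asymptotic value.* Dyn. Games Appl. **3**, 172–186.
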